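# Energy-Efficient Power Control with Bursty Traffic in Reciprocal Interference Networks: The No-Regret Price of Anarchy Equals the Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of cross-layer power control suggest that selfish transmitters with light traffic can be as energy-efficient as a central controller. We determine how far this holds when the queues interact slot by slot and the controller may use any dynamic schedule. We assume Rayleigh outage, Bernoulli arrivals of rate at most $1/e$, reciprocal cross gains, a load below one, and no peak-power limit. In the limit of large buffers and vanishing packet loss and regret, we find the exact worst-case price of anarchy of no-regret transmitters for the network energy-efficiency. It is a closed-form function of the load, the least eigenvalue of the normalized gain matrix, and the fixed power cost. It is approached by approximate Nash equilibria, and it is guaranteed by a rule that adapts only to the local queue length. We then show that approximating the centralized optimum within any smaller factor is NP-hard, for all values of the three parameters. This last result uses the hardness of Unique Games, established in a 2026 preprint. In the worst case, no tractable central controller improves on selfish play.

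**Index terms.** Cross-layer design, distributed power control, energy-efficiency, hardness of approximation, interacting queues, price of anarchy.

## I. Introduction

In dense wireless networks, transmitters often have to manage their energy without central coordination. The standard model is the game of Goodman and Mandayam [2], in which each transmitter maximizes its energy-efficiency (EE), the number of bits delivered per joule. Its equilibrium is inefficient, which has motivated remedies such as pricing [3] and repeated interaction [4]. A designer needs to know how much is lost without such remedies, and how much a central controller could recover.

Varma, Lasaulce, Hayel and Elayoubi [1] added a finite packet buffer, a fixed power cost and a packet-loss constraint to this game. They observed numerically that the price of anarchy (PoA) is close to one when packets arrive sporadically. They also proposed, as an extension, a stochastic game in which queue states are exploited. Their observation concerns fixed power levels, with interference computed as though every transmitter were always active. However, sporadic traffic is also what allows a controller to place interfering links in different slots. A comparison with such a controller has to allow both interacting queues and dynamic scheduling.

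Queueing constraints appear in the static EE games of [5], [6], and queue-aware control is treated through a mean-field approximation in [7]. PoA bounds are known for base station association [8] and for the number of successful links [9]. Following [10], Gaitonde and Tardos [11] compare no-regret queues with a central scheduler, in a model without power control. On the centralized side, minimum energy can be approached by solving a power allocation problem in every slot [12]. Such problems are NP-hard in general [13], and scheduling with unrestricted gains is as hard to approximate as graph coloring [14]. Paccagnan and Gairing [15] matched a PoA with a hardness threshold in congestion games, using optimally designed taxes. To our knowledge, neither the PoA against dynamic scheduling nor the approximation threshold was known for energy-efficient power control.

All our results assume Rayleigh outage, arrival rates at most $1/e$, large buffers and no peak-power limit. The contributions are the following.

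1. For reciprocal networks with load at most $\rho<1$, coupling at most $\theta$ and fixed-cost ratio at least $B$ (defined in Sec. III), the worst-case PoA of no-regret transmitters, as the tolerances vanish, is exactly
$$
\Gamma(\rho,\theta,B)=\frac{B+1/(1-\rho)}{B+1/\Psi(\rho,\theta)},\qquad \Psi(\rho,\theta)=\min_{0\le a\le1}\big(e^{a\theta}-a\rho\big).\tag{1}
$$
2. The same factor is guaranteed by a distributed rule: transmit with a fixed probability, at a power proportional to the queue length.
3. Given the Unique Games theorem [16], [17], it is NP-hard to approximate the centralized optimum on this class within any smaller factor. The two thresholds coincide without any pricing.
4. We obtain a matching pair of results for non-reciprocal gains under a row-sum load condition. For reciprocal gains, we also bound the load that any controller can support, and show that load one is a computational barrier.

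Sec. II describes the model. Sec. III defines the metric and bounds every centralized policy. Sec. IV contains the algorithm, the equilibrium analysis and the main theorems. Sec. V evaluates (1), and Sec. VI concludes. The two longer proofs are in the appendices.

## II. System model

There are $N$ transmitter-receiver pairs, called links, operating in slots $t=0,\dots,H-1$. The gain from transmitter $j$ to receiver $i$ is $g_{ji}\ge0$, with $g_{ii}>0$. Let $G$ be the matrix with zero diagonal and $G_{ij}=g_{ji}$ for $j\ne i$. The network is *reciprocal* if $G$ is symmetric.

For a power vector $p\in[0,\infty)^N$, the noise plus interference at receiver $i$ is $I_i(p)=\sigma^2+(Gp)_i$, where $\sigma^2>0$. The signal-to-interference-plus-noise ratio (SINR) is $\gamma_i=g_{ii}p_i/I_i(p)$. We use the efficiency function $f(\gamma)=e^{-c/\gamma}$, which models Rayleigh outage on the direct link and is used in the simulations of [1]. With $h_i=g_{ii}/c$, the success probability is
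$$
y_i(p)=\exp\Big(-\frac{I_i(p)}{h_ip_i}\Big)\le\frac{h_ip_i}{e\,I_i(p)},\tag{2}
$$
with $y_i(p)=0$ when $p_i=0$. The inequality is $ue^{-u}\le1/e$.

The arrivals $A_{i,t}$ are independent Bernoulli variables of mean $q_i\in(0,1/e]$. Each buffer has size $K$, starts empty, and evolves as
$$
Q_{i,t+1}=\min\{K,\ (Q_{i,t}+A_{i,t}-S_{i,t})^+\}.
$$
Given the past, the arrivals and the current powers $p(t)$, the variable $S_{i,t}$ is Bernoulli with mean $y_i(p(t))$. A packet is delivered if $S_{i,t}=1$ and a packet is present. Radiating without a packet is allowed, and is paid for.

A *policy* chooses $p(t)$ as any randomized function of the past and of the arrivals, with finite mean powers. It is *distributed* if $p_i(t)$ depends only on the arrivals, past feedback and private coins of transmitter $i$.

Write $\langle Z\rangle=\frac1H\sum_t\mathbb E Z_t$. The mean power is $P_i=\langle p_i\rangle$, and the mean interference is $\bar I_i=\sigma^2+(GP)_i$. The throughput $T_i$ is the mean number of packets delivered per slot, so $T_i\le\min\{q_i,\langle y_i\rangle\}$. The packet loss is $\Phi_i=1-T_i/q_i$.

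*Remark 1.* A silent transmitter creates no interference, so the queues interact. No independence or mean-field approximation is made.

## III. The energy-efficiency metric and its limits

### A. Construction

Let $R$ be the gross data rate, $b\ge0$ the fixed power cost, and $\epsilon\in(0,1/2)$ the tolerated loss. The payoff of transmitter $i$ and the network EE are
$$
u_i=\frac{RT_i}{b+P_i}\,\mathbf 1\{\Phi_i\le\epsilon\},\qquad \eta=\frac{R\sum_iT_i}{\sum_i(b+P_i)}.
$$
A policy is *feasible* if $\Phi_i\le\epsilon$ for every $i$. Throughout the paper,
$$
K\ge4/\epsilon^2,\qquad H\ge 2K/(\epsilon\min_iq_i).\tag{3}
$$

**Lemma 3.1.** *If the vectors $p(t)$ are i.i.d., drawn independently of the arrivals and of the past, and $\mathbb Ey_i\ge q_i$, then $\Phi_i\le\epsilon$.*

*Proof.* The queue is a birth-death chain whose upward probability does not exceed its downward probability. In its stationary regime it is full with probability at most $1/(K+1)$, and the chain started empty is stochastically smaller. At most $K$ packets remain at the end. Hence $\Phi_i\le1/(K+1)+K/(q_iH)\le\epsilon$. ∎

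Put $x_i=eq_i/h_i$. By (2), this is the least mean power, per unit of constant interference, that can carry the traffic of link $i$. Let $X=\mathrm{diag}(x_i)$ and $D=\mathrm{diag}(h_i)$. Three numbers describe a network.

- The *load* is the spectral radius of $XG$.
- The *coupling* of a reciprocal network is the least $\theta\ge0$ for which $G+\theta D$ is positive semidefinite. Thus $-\theta$ is the least eigenvalue of $D^{-1/2}GD^{-1/2}$.
- The *fixed-cost ratio* is $Nb/(\sigma^2\sum_ix_i)$.

Let $\mathcal R(\rho,\theta,B)$ be the class of reciprocal networks, of any size, with load at most $\rho$, coupling at most $\theta$ and fixed-cost ratio at least $B$. When the load is below one, define
$$
P^*=\sigma^2(\mathrm{Id}-XG)^{-1}X\mathbf 1 .
$$
This vector solves $P_i^*=x_i(\sigma^2+(GP^*)_i)$, which is the equation of Foschini and Miljanic [18] written for mean powers.

*Remark 2.* The absence of a peak-power limit matters. Suppose two identical links radiate at a common limit in every slot, and $f(g_{ii}/g_{ji})<(1-\epsilon)q$. Then neither can meet its loss target by deviating. This already happens at a load of about $eq\ln(1/q)$.

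### B. Properties

We first bound what any policy can achieve. The starting point is a form of the classical ground-state (Picone) inequality. The least eigenvalue then enters as in Hoffman's bound on the chromatic number [19]. Related inequalities for semidefinite matrices are due to Friedland and Karlin [20].

**Lemma 3.2.** *Let the network be reciprocal. For every $p$, and every $z\ge0$ that vanishes wherever $p$ does,*
$$
\sigma^2\sum_{i:p_i>0}\frac{z_i^2}{p_i}+z^{\mathsf T}Gz\le\sum_{i:p_i>0}h_iz_i^2\ln\frac1{y_i(p)}.\tag{4}
$$

*Proof.* Use $2z_iz_j\le z_i^2p_j/p_i+z_j^2p_i/p_j$ and the symmetry of $G$ to get $z^{\mathsf T}Gz\le\sum_iz_i^2(Gp)_i/p_i$. Then substitute $I_i/p_i=h_i\ln(1/y_i)$. ∎

Let $\rho^*(\theta)=\min_{0<a\le1}e^{a\theta}/a$. It equals $e^\theta$ for $\theta\le1$ and $e\theta$ for $\theta\ge1$.

**Proposition 3.3.** *Consider a feasible policy on a reciprocal network with load $\rho$ and coupling at most $\theta$. Then $(1-\epsilon)\rho<\rho^*(\theta)$. If $\rho<1$, then for every $a\in[0,1]$,*
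$$
\sum_iP_i\ge\sigma^2\,\mathbf 1^{\mathsf T}F_a^{-1}\mathbf 1,\qquad F_a=\frac{e^{a\theta}}{1-\epsilon}X^{-1}-aG.\tag{5}
$$

*Proof.* Let $Y_i=\langle y_i\rangle\ge(1-\epsilon)q_i$. Fix $v\ge0$ and apply (4) in each slot with $z_i=v_iy_i/Y_i$, so that $\langle z\rangle=v$. Since $G$ has nonnegative entries,
$$
z^{\mathsf T}Gz\ge a\,z^{\mathsf T}(G+\theta D)z-a\theta\sum_ih_iz_i^2 .
$$
Moreover, $y\,(\ln(1/y)+a\theta)\le e^{a\theta-1}$ for all $y>0$. Therefore
$$
\sigma^2\sum_i\frac{z_i^2}{p_i}+a\,z^{\mathsf T}(G+\theta D)z\le e^{a\theta-1}\sum_i\frac{h_iv_i}{Y_i}z_i .
$$
Now take averages. Cauchy–Schwarz gives $\langle z_i^2/p_i\rangle\ge v_i^2/P_i$. Convexity gives $\langle z^{\mathsf T}(G+\theta D)z\rangle\ge v^{\mathsf T}(G+\theta D)v\ge v^{\mathsf T}Gv$. Hence
$$
\sigma^2\sum_i v_i^2/P_i\le v^{\mathsf T}F_av\qquad\text{for all }v\ge0.\tag{6}
$$
Take $X^{-1/2}v$ to be a Perron vector of $X^{1/2}GX^{1/2}$. This gives $a\rho<e^{a\theta}/(1-\epsilon)$, which is the first claim.

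If $\rho<1$, the Neumann series shows that $v=F_a^{-1}\mathbf 1$ is nonnegative. For this $v$, the right side of (6) is $\mathbf 1^{\mathsf T}v$. The left side is at least $\sigma^2(\mathbf 1^{\mathsf T}v)^2/\sum_iP_i$. This proves (5). ∎

## IV. Equilibrium analysis and distributed power control algorithm

### A. A queue-driven algorithm

> **Algorithm 1** (transmitter $i$, slope $\beta>0$).
> In each slot, toss a fresh coin that shows heads with probability $eq_i$.
> On heads, transmit at power $\beta Q_{i,t}$. On tails, stay silent.

Random on-off power control has been studied for Poisson networks in [21]. Here the queue sets the power level, so no SINR feedback is needed. The analysis uses the usual quadratic drift [12].

**Lemma 4.1.** *Let a link run Algorithm 1 against any interference process of finite mean $\bar I$. Assume that the coin and the arrival of slot $t$ are independent of $(Q_t,I_t)$. Then*
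$$
P\le x(\bar I+h\beta),\qquad \Phi\le\frac{1+\bar I/(h\beta)}{K}+\frac\epsilon2 .
$$

*Proof.* Let $O_t$ indicate an overflow. Since $S_t=0$ when $Q_t=0$,
$$
Q_{t+1}^2+(2K+1)O_t=(Q_t+A_t-S_t)^2\le Q_t^2+2Q_t(A_t-S_t)+A_t+S_t .
$$
The inequality $e^{1-u}\ge2-u$ gives
$$
\mathbb E[Q_tS_t\mid Q_t,I_t]\ge q\big(2Q_t-I_t/(h\beta)\big),
$$
which also holds when $Q_t=0$. Sum over $t$, and use $Q_0=0$ and $\langle S\rangle\le q$. This yields
$$
K\langle O\rangle/q+\langle Q\rangle\le1+\bar I/(h\beta).
$$
Finally, $P=eq\beta\langle Q\rangle$ and $\Phi\le\langle O\rangle/q+K/(qH)$. ∎

The interference may be arbitrarily correlated with the queue. The lemma therefore applies to all links at once.

**Proposition 4.2.** *Let the gains be arbitrary and the load below one. If every transmitter runs Algorithm 1 with $\beta_i=\epsilon\sigma^2/h_i$, then $P\le(1+\epsilon)P^*$. The policy is feasible if $K\ge4\Omega/\epsilon^2$, where $\Omega=\max_iP_i^*/(\sigma^2x_i)$.*

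*Proof.* Lemma 4.1 gives $P\le(1+\epsilon)\sigma^2X\mathbf 1+XGP$, and $(\mathrm{Id}-XG)^{-1}$ is nonnegative. This proves the first claim, and shows that $\bar I_i\le(1+\epsilon)\Omega\sigma^2$. Hence $\Phi_i\le2\Omega/(\epsilon K)+\epsilon/2$. ∎

### B. Equilibrium analysis

In the best-response procedure of [1], a transmitter optimizes against the interference it has measured, treating it as given. The dynamic counterpart is the absence of regret, as in [10], [11]. A *queue-length rule* draws the power from a law that depends only on the transmitter's current queue length.

**Definition 4.3.** Let $\delta\in(0,1/2)$. A policy is a *$\delta$-no-regret outcome* if $u_i\ge(1-\delta)u_i'$ for every $i$ and every queue-length rule. Here $u_i'$ is the payoff of that rule on a fresh copy of link $i$ exposed to the same sequence $I_i(p(t))$.

A distributed policy is a *$\delta$-Nash equilibrium* if no transmitter can multiply its payoff by more than $1/(1-\delta)$ through any change of its own rule.

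The price of anarchy of a network is
$$
\mathrm{PoA}=\limsup_{\epsilon,\delta\to0}\ \sup\ \frac{\eta(\text{feasible policy})}{\eta(\delta\text{-no-regret outcome})}.
$$
The supremum is over both policies and over all $K,H$ satisfying (3).

*Remark 3.* When the powers ignore queues and feedback, a $\delta$-Nash equilibrium is a $\delta$-no-regret outcome. Equilibria that rely on the reaction of other transmitters, such as the punishments of [4], need not be. Our upper bound is not claimed for them.

**Proposition 4.4.** *Let the gains be arbitrary and the load below one.*

*(i) Every $\delta$-no-regret outcome is feasible. As $\epsilon,\delta\to0$, it satisfies $P\le P^*+o(1)$, uniformly over outcomes and over $K,H$.*

*(ii) There are laws $\mu_1,\dots,\mu_N$ such that drawing $p_i(t)\sim\mu_i$ independently gives $P\le P^*$ and $\mathbb Ey_i\ge q_i$ for all $i$. For every $\delta$ and all small enough $\epsilon$, this policy is both a $\delta$-Nash equilibrium and a $\delta$-no-regret outcome.*

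*Proof.* For (i), compare with Algorithm 1 at slope $\beta=\epsilon\bar I_i/h_i$. By Lemma 4.1 and (3), its loss is at most $\epsilon$ and its power is at most $(1+\epsilon)x_i\bar I_i$. Thus
$$
\frac{Rq_i}{b+P_i}\ge u_i\ge\frac{(1-\delta)(1-\epsilon)Rq_i}{b+(1+\epsilon)x_i\bar I_i}>0 .
$$
So the outcome is feasible, and $b+P_i\le\kappa(b+x_i\bar I_i)$ with $\kappa=\frac{1+\epsilon}{(1-\epsilon)(1-\delta)}$. For $\kappa$ close to one,
$$
P\le(\mathrm{Id}-\kappa XG)^{-1}\big(\kappa\sigma^2X\mathbf 1+(\kappa-1)b\mathbf 1\big),
$$
and the right side tends to $P^*$. Part (ii) is proved in App. A. ∎

### C. Worst-case networks

One family of networks gives both the lower bound on the PoA and the hardness result.

A *unique game* is a bipartite graph on $U\cup V_0$ with a permutation $\pi_{uv}$ of $[m]=\{1,\dots,m\}$ on each edge. A labeling $\ell$ of the vertices satisfies the edge $(u,v)$ if $\pi_{uv}(\ell(v))=\ell(u)$. The *value* is the largest fraction of edges that one labeling satisfies.

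**Proposition 4.5.** *Fix $\rho,\theta>0$ with $\Psi=\Psi(\rho,\theta)>0$, and fix $B\ge0$. For each large integer $k$, every unique game can be mapped to a network in $\mathcal R(\rho,\theta,B)$, in polynomial time for fixed $k$ and $m$. The network has $\sigma^2=h_i=1$, a common rate $q$ that does not depend on the game, $x=eq$ and $b=Bx$. The row sums of $xG$ are at most $\rho$. The following hold, with implied constants depending only on $\rho$ and $\theta$.*

*(a) Suppose the value is at least $1-k^{-9}$. Then some law of $p$ has $\frac1N\sum_iP_i\le x\,(1/\Psi+O(1/k))$. It gives $\mathbb Ey_i\ge q$ on every link if $\rho<1$, and on all but a fraction $O(k^{-7})$ of the links if $\rho\ge1$.*

*(b) Suppose the value is at most $k^{-9}$. Take any law of $p$ with finite means, and any set $J$ of $\alpha N$ links with $\mathbb Ey_i\ge(1-\epsilon)q$. Then*
$$
\frac1N\sum_{i\in J}\frac{x}{P_i}\le\alpha-\rho\alpha^2+O(\epsilon+k^{-1/2}).
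$$

*(c) Suppose $\rho<1$ and the $p_i$ are independent, with $\mathbb Ey_i\ge q$ and $P_i\le x/(1-\rho)$ for all $i$. Then $P_i\ge(1-O(1/k))\,x/(1-\rho)$ for all $i$.*

The proof is in App. B.

### D. The price of anarchy and the approximation threshold

**Theorem 4.6.** *In the model of Sec. II, let $0<\rho<1$, $\theta>0$ and $B\ge0$. The supremum of the PoA over $\mathcal R(\rho,\theta,B)$ equals $\Gamma(\rho,\theta,B)$. It is unchanged if only the approximate Nash equilibria of Prop. 4.4(ii) are considered. Under the conditions of Prop. 4.2, the network EE of Algorithm 1 is within a factor $\Gamma+O(\epsilon)$ of that of every feasible policy, uniformly over the class.*

*Proof. Upper bound.* Let $a$ attain the minimum in (1), and let $B'\ge B$ be the fixed-cost ratio of the network. The symmetric matrix $M=X^{1/2}GX^{1/2}$ has its eigenvalues in $[-\rho,\rho]$. Let $\nu$ be its spectral measure at the unit vector proportional to $X^{1/2}\mathbf 1$. Put
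$$
n_1(\lambda)=1-\lambda,\qquad n_2(\lambda)=\frac{e^{a\theta}}{1-\epsilon}-a\lambda .
$$
By (5), every feasible policy satisfies
$$
\frac{Nb+\sum_iP_i^*}{Nb+\sum_iP_i}\le\frac{\int(B'+1/n_1)\,d\nu}{\int(B'+1/n_2)\,d\nu}\le\max_{|\lambda|\le\rho}\frac{B'+1/n_1(\lambda)}{B'+1/n_2(\lambda)}.
$$
The difference $n_2-n_1$ is nondecreasing in $\lambda$, and it is positive at $\rho$. Where it is negative, the last ratio is below one. Elsewhere, the logarithmic derivative of the ratio is
$$
\frac1{n_1(B'n_1+1)}-\frac a{n_2(B'n_2+1)}\ge0 .
$$
The maximum is therefore attained at $\lambda=\rho$. It is nonincreasing in $B'$, so it is at most $\Gamma+O(\epsilon)$. The throughputs of two feasible policies differ by a factor of at most $1/(1-\epsilon)$. Props. 4.4(i) and 4.2 now give the two upper bounds.

*Lower bound.* Apply Prop. 4.5 to the game with one edge and $m=1$, whose value is one. By part (a) and Lemma 3.1, some feasible policy has
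$$
\eta\ge\frac{(1-\epsilon)R/e}{B+1/\Psi+O(1/k)}.\tag{7}
$$
The equilibrium of Prop. 4.4(ii) has $P_i\le P_i^*\le x/(1-\rho)$. By part (c), its network EE is at most
$$
\frac{R/e}{B+(1-O(1/k))/(1-\rho)}.
$$
Let $\epsilon\to0$, then $\delta\to0$, then $k\to\infty$. ∎

Theorem 4.6 uses no complexity assumption. For hardness we use the following statement, conjectured by Khot [16] and proved in the preprint [17, Thm. 1.1].

> **Unique Games theorem.** For every $\tau\in(0,1/2)$ there is an $m$ such that it is NP-hard to distinguish unique games over $[m]$ of value at least $1-\tau$ from those of value at most $\tau$.

Without [17], the hardness statements below hold conditionally on Khot's conjecture.

**Theorem 4.7.** *In the model of Sec. II, let $0<\rho<1$, $\theta>0$, $B\ge0$ and $1\le\Gamma'<\Gamma(\rho,\theta,B)$. There are $q,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\le\epsilon_0$ and all fixed $K,H$ satisfying (3).*

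*On the networks of $\mathcal R(\rho,\theta,B)$ with common rate $q$, it is NP-hard to approximate the largest feasible network EE within the factor $\Gamma'$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized controller using polynomial time per slot is feasible and within this factor on all of them.*

*Proof.* Use Prop. 4.5 and the Unique Games theorem with $\tau=k^{-9}$. For a game of high value, (7) holds. For a game of low value, part (b) with $\alpha=1$ bounds the harmonic mean of the $P_i$ from below, and hence also their arithmetic mean $\bar P$. Every feasible policy then has
$$
\frac{\bar P}{x}\ge\frac1{1-\rho}-O(\epsilon+k^{-1/2}),\qquad \eta\le\frac{R/e}{B+\bar P/x}.\tag{8}
$$
For large $k$ and small $\epsilon$, the gap between (7) and (8) exceeds $\Gamma'$.

Now suppose that such a controller exists. On games of high value it has $\bar P/x\le\phi_0$, for a constant $\phi_0<1/(1-\rho)$ that can be fixed before $k$ and $\epsilon$. Fix $\phi_1$ strictly between these two numbers. Simulate $O(\log N)$ independent runs and pool their power vectors.

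By Markov's inequality, the empirical mean power is at most $x\phi_1$ with probability at least $1-\phi_0/\phi_1$. By Hoeffding's inequality and a union bound, every $y_i$ has empirical mean at least $(1-3\epsilon/2)q$, except with arbitrarily small constant probability. For a game of low value, part (b) excludes any such list, even with $2\epsilon$ in place of $3\epsilon/2$. Checking the list is therefore a polynomial-time test with one-sided error. ∎

The next corollary drops reciprocity. It also covers the sum of payoffs, which is the criterion used in [1].

**Corollary 4.8.** *Consider networks with arbitrary gains such that $\sum_jG_{ij}x_j\le\rho<1$ and $b\ge B\sigma^2x_i$ for all $i$. Put*
$$
\Gamma_\infty=\frac{B+1/(1-\rho)}{B+1}.
$$
*As $\epsilon,\delta\to0$, each transmitter obtains in every $\delta$-no-regret outcome at least $1/\Gamma_\infty-o(1)$ times its payoff under any policy. For the sum of payoffs, this factor is tight over the class. It is NP-hard to approximate the best feasible sum within any smaller factor.*

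*Proof.* The row-sum condition gives $P_i^*\le\sigma^2x_i/(1-\rho)$. By (2), every policy has $P_i\ge\sigma^2x_iT_i/q_i$, and so $u_i\le Rq_i/(b+\sigma^2x_i)$. Prop. 4.4(i) proves the first claim.

For the other claims, repeat the two preceding proofs with $\theta=\rho$, so that $\Psi=1$. The bound (7) holds for the average payoff because $1/(b+P_i)$ is convex in $P_i$. The upper bound for games of low value follows from part (b), because $1/(b+P_i)$ is concave and increasing in $1/P_i$. ∎

Finally, consider how much traffic can be carried. Algorithm 1 supports every load below one. By Prop. 3.3, no controller supports a load above $\rho^*(\theta)$ on a reciprocal network as $\epsilon\to0$. The whole interval between these values is computationally hard.

**Corollary 4.9.** *Let $1<\rho<\rho^*(\theta)$ and $0<\tau<(1-1/\rho)/2$. For small $\epsilon$, it is NP-hard to distinguish between two kinds of networks in $\mathcal R(\rho,\theta,0)$: those in which some policy meets the loss target on a fraction $1-\tau$ of the links, and those in which no policy meets it on more than a fraction $1/\rho+\tau$.*

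*Proof.* The condition $\rho<\rho^*(\theta)$ is equivalent to $\Psi>0$. Games of high value give the first kind, by Prop. 4.5(a) and Lemma 3.1. For games of low value, part (b) gives $\alpha(\rho\alpha-1)\le O(\epsilon+k^{-1/2})$. ∎

## V. Numerical results

The values in this section come from (1), not from simulation. The minimum in (1) is
$$
\Psi(\rho,\theta)=\begin{cases}1,&\rho\le\theta,\\[2pt] \dfrac\rho\theta\Big(1-\ln\dfrac\rho\theta\Big),&\theta\le\rho\le\theta e^\theta,\\[6pt] e^\theta-\rho,&\rho\ge\theta e^\theta.\end{cases}\tag{9}
$$

### A. Influence of the load and of the coupling

The table gives $\Gamma$ for $B=0$, which is the least favorable fixed cost.

| | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=0.9$ |
|---|---|---|---|---|
| $\theta=0.01$ | 1.01 | 1.02 | 1.04 | 1.10 |
| $\theta=0.1$ | 1.14 | 1.21 | 1.42 | 2.05 |
| $\theta=0.2$ | 1.30 | 1.44 | 1.89 | 3.21 |
| $\theta=0.5$ | 1.33 | 2.00 | 3.57 | 7.49 |
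| $\theta\ge0.9$ | 1.33 | 2.00 | 4.00 | 10.00 |

In all cases $\Gamma\le1+(e^\theta-1)/(1-\rho)$. A high load alone therefore does not make selfishness costly. The coupling must also be significant.

For example, place the links at points $r_i$ of Euclidean space, with spreading gain $L$, direct gains $g_{ii}\ge g_0$, and cross gains
$$
g_{ij}=\frac{g_0}{L}\big(1+\|r_i-r_j\|^2\big)^{-n/2},\qquad n>0 .
$$
This kernel is a mixture of Gaussian kernels, so it is positive semidefinite. The coupling is thus at most $c/L$, whatever the number and placement of the links. At any fixed load below one, the PoA is $1+O(1/L)$.

### B. Influence of the fixed cost

Take the low-interference values of [1]: $g_{ii}=2.5$, $g_{ij}=0.5$, $\sigma^2=1$ mW and $b=1000$ mW. With $c=1$, $N=3$ and $q=0.3$, the coupling is $0.2$, the load is $0.326$ and $B\approx3066$. Then $\Gamma\approx1.0001$, so a PoA close to one persists against dynamic scheduling. With $b=0$, the bound for the same network is $1.33$.

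## VI. Conclusion

For bursty traffic, Rayleigh outage and no peak-power limit, the worst-case loss of no-regret transmitters on reciprocal networks with load below one is given by (1) in the large-buffer limit. It depends on two eigenvalues and on the fixed cost, and not on the number of links. Given the Unique Games theorem, the same number is the best guarantee available to a polynomial-time controller, unless $\mathrm{NP}=\mathrm{RP}$. These are worst-case statements, and coordination can still help on a particular network.

Several cases remain open: steeper efficiency functions, arrival rates above $1/e$, binding peak-power limits, and the adaptive arrival rates of [1].

## Appendix A. Proof of Proposition 4.4(ii)

Let $\mathcal C_i$ be the set of laws on $[0,\infty)$ with mean at most $P_i^*$. It is convex and weakly compact. For $\mu\in\prod_j\mathcal C_j$ and a law $\nu$, let $s_i(\nu,\mu)$ be the value of $\mathbb Ey_i$ when $p_i\sim\nu$ and $p_j\sim\mu_j$, $j\ne i$, are independent. Since $y_i$ is bounded and continuous, $s_i$ is jointly weakly continuous. Let $\mathrm{BR}_i(\mu)$ be the set of laws of least mean among those with $s_i\ge q_i$.

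Consider transmitting with probability $eq_i$ at power $\bar I_i/h_i$. By Jensen's inequality, this gives $s_i\ge q_i$. Its mean power is $x_i\bar I_i\le P_i^*$. The mean is lower semicontinuous, so $\mathrm{BR}_i(\mu)$ is a nonempty convex subset of $\mathcal C_i$.

To see that the graph is closed, let $\mu^n\to\mu$ and $\nu^n\to\nu$ with $\nu^n\in\mathrm{BR}_i(\mu^n)$. Then $s_i(\nu,\mu)\ge q_i$. Let $\nu'$ be any law with $s_i(\nu',\mu)\ge q_i$. Multiplying its powers by $1+\tau$ makes the inequality strict, so the inequality also holds at $\mu^n$ for large $n$. Hence
$$
\mathrm{mean}(\nu)\le\liminf_n\mathrm{mean}(\nu^n)\le(1+\tau)\,\mathrm{mean}(\nu')
$$
for every $\tau>0$, and $\nu\in\mathrm{BR}_i(\mu)$.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [22]. Let $\mu$ be a fixed point of $\prod_i\mathrm{BR}_i$.

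Let $c_i(r)$ be the infimum of the mean power needed to obtain $s_i(\cdot,\mu)\ge r$. It is positive, finite and convex on $(0,1)$, so it is continuous at $q_i$. By Lemma 3.1, the prescribed rule pays at least $(1-\epsilon)Rq_i/(b+c_i(q_i))$.

Under any deviation, $p_i(t)$ is independent of the other powers of slot $t$. If the deviation meets the loss target, the time-averaged law of $p_i(t)$ therefore has $s_i\ge(1-\epsilon)q_i$. Its payoff is then at most $Rq_i/(b+c_i((1-\epsilon)q_i))$. The ratio of the two bounds tends to one as $\epsilon\to0$. This proves the Nash property, and Remark 3 gives the no-regret property. ∎

## Appendix B. Proof of Proposition 4.5

The graph below is the long-code test of Khot, Kindler, Mossel and O'Donnell [23] for Max-$k$-Cut; see also [24]. We need three further properties from it: control of its least eigenvalue, a schedule that serves every link, and a bound valid for arbitrary powers.

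### A. The network

Let $a$ attain the minimum in (1). Put $s=a\theta$, $r=\min\{\rho,\theta e^s\}$ and $d=e^s(1-s)$. In the three cases of (9), $s$ equals $0$, $\ln(\rho/\theta)$ and $\theta$, respectively. In each case,
$$
\Psi=d-(\rho-r),\qquad se^s\le r.\tag{10}
$$
In particular, $d>0$ and $0\le s<1$. Define
$$
x=\frac{e^s}k,\quad q=\frac xe,\quad\Lambda=\frac\rho x,\quad\lambda=\frac r\rho\cdot\frac{k-1}{k^2},\quad\omega=1-(k-1)\lambda .
$$
Then $0<\lambda\le1/k$, $0\le\omega\le1$ and $\rho\omega=\rho-r+O(1/k)$.

Let $C$ be the $k\times k$ stochastic matrix with diagonal entries $\omega/k$ and off-diagonal entries $(1+\lambda)/k$. Its eigenvalue is $1$ on constant vectors and $-\lambda$ on their orthogonal complement.

Replace each vertex of $V_0$ by $k^4$ times as many copies as its degree, and call the resulting set $V$. Draw $(u,v)\in U\times V$ by choosing a uniform edge and then a uniform copy of its endpoint in $V_0$. Then $v$ is uniform on $V$. The value of the game under this law is unchanged, because for fixed labels on $U$ all copies of a vertex have the same best label.

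The links are the elements of $V\times[k]^m$. Draw a pair of links as follows.

1. Draw $u$, and then draw $v$ and $v'$ independently given $u$.
2. Draw $\zeta$ uniformly in $[k]^m$. Obtain $\zeta'$ by applying $C$ independently to each coordinate.
3. Output $i=(v,\zeta\circ\pi_{uv})$ and $j=(v',\zeta'\circ\pi_{uv'})$.

Let $W_{ij}=\Pr(j\mid i)$. The pair is exchangeable and $i$ is uniform, so $W$ is symmetric and stochastic. Because of the copies, $W_{ij}\le k^{-4}$. Let $G$ be $\Lambda W$ with its diagonal set to zero. The row sums of $xG$ lie between $\rho(1-k^{-4})$ and $\rho$.

For a real function $z$ on the links, put $\psi_u(\zeta)=\mathbb E_{v\mid u}\,z(v,\zeta\circ\pi_{uv})$. With the inner product $(\cdot,\cdot)$ of the uniform law on $[k]^m$,
$$
\frac1Nz^{\mathsf T}Wz=\mathbb E_u\,(\psi_u,C^{\otimes m}\psi_u).\tag{11}
$$
The eigenvalues of $C^{\otimes m}$ are powers of $-\lambda$. Jensen's inequality gives $\mathbb E_u\|\psi_u\|^2\le\frac1N\sum_iz_i^2$. Hence $W\succeq-\lambda\,\mathrm{Id}$, and for large $k$ the coupling is at most
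$$
\Lambda(\lambda+k^{-4})\le\theta(1-1/k)+\rho k^{-3}\le\theta .
$$

The constants $q,\Lambda,\lambda,b$ do not depend on the game. For a rational encoding, round the first three down and the last one up, with relative error below $1/k$. The network stays in the class, and the errors are absorbed in the $O(\cdot)$ terms.

### B. Proof of part (a)

Fix a labeling $\ell$ of value at least $1-k^{-9}$. Give the link $(v,\zeta)$ the *color* $\zeta_{\ell(v)}$. If both edges drawn in step 1 are satisfied, the colors of $i$ and $j$ are $\zeta_{\ell(u)}$ and $\zeta'_{\ell(u)}$. Given these edges and $i$, the colors agree with probability $\omega/k$.

Let $\chi_v$ be the probability, given $v$, that at least one of the two edges is unsatisfied. Its average is at most $2k^{-9}$. Start with the set $\mathcal E=\{v:\chi_v>k^{-2}\}$, which has density at most $2k^{-7}$. Repeatedly add to $\mathcal E$ any $v$ with $\Pr(v'\in\mathcal E\mid v)>2/3$.

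Each addition lowers $\sum_{v\in\mathcal E}\Pr(v'\notin\mathcal E\mid v)$ by more than $1/3$. This sum is nonnegative, and initially it is at most $|\mathcal E|$. The final set therefore has density at most $8k^{-7}$.

Call a link *exceptional* if its vertex lies in $\mathcal E$, and *scheduled* otherwise. For a scheduled link $i$, write $j\sim i$ if $j$ is scheduled and has the same color. Let $t_i\le2/3$ be the total $W$-weight from $i$ to the exceptional links. The law of $(u,v')$ given $i$ depends only on $v$, so
$$
k\sum_{j\sim i}W_{ij}\le\omega(1-t_i)+1/k.\tag{12}
$$

Consider the linear system
$$
\begin{aligned}
d\,\phi_i&=1+\rho\Big(k\sum_{j\sim i}W_{ij}\phi_j+\sum_{j\text{ exceptional}}W_{ij}\phi_j\Big)&&(i\text{ scheduled}),\\
\phi_i&=1+\rho\sum_jW_{ij}\phi_j&&(i\text{ exceptional}).
\end{aligned}\tag{13}
$$
When $\rho\ge1$, replace the second line by $\phi_i=0$. We claim that, for large $k$, this system has a nonnegative solution with all entries $O(1)$. It suffices to bound the row sums of its coefficient matrix by a constant below one.

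If $\rho\ge1$, then by (10) and (12) the row sums are at most $(d-\Psi+O(1/k))/d$.

If $\rho<1$, the exceptional rows sum to $\rho$. By (12), the scheduled rows sum to at most $(\rho-r/3+O(1/k))/d$. Now $se^s\le r<1$ forces $s<3/4$, and therefore
$$
d+\frac r3\ge e^s\Big(1-\frac{2s}3\Big)\ge1+\frac s6(2-s-2s^2)\ge1>\rho .
$$
This proves the claim.

Define the law of $p$ as follows. Draw one uniform color. Each scheduled link of that color transmits at power $kx\phi_i=e^s\phi_i$. Independently, each exceptional link transmits with probability $x$ at power $\phi_i$. Then $P_i=x\phi_i$ for every link.

By (13), an active scheduled link sees mean interference at most $d\phi_i$. Jensen's inequality gives $\mathbb Ey_i\ge e^{-(1-s)}/k=q$. When $\rho<1$, an active exceptional link sees mean interference at most $\phi_i$, so $\mathbb Ey_i\ge x/e=q$.

Finally, sum the first line of (13) over the scheduled links. By the symmetry of $W$ and (12),
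$$
\big(d-\rho\omega-\rho/k\big)\sum_{i\text{ scheduled}}\phi_i\le N\big(1+O(k^{-7})\big).
$$
The factor on the left is $\Psi+O(1/k)$. The exceptional links contribute $O(k^{-7}N)$ to $\sum_i\phi_i$. This proves (a). ∎

### C. Proof of part (b)

We first show that every function $z$ from the links to $[0,1]$, with average $\bar z$, satisfies
$$
\frac1Nz^{\mathsf T}Gz\ge\Lambda\Big[(1-k^{-1/2})\bar z^2-3k^{-3/2}\bar z-5k^{-3}\Big].\tag{14}
$$

For $\psi:[k]^m\to[0,1]$ with mean $\bar\psi$, let $\psi^{(j)}=\mathbb E[\psi\mid\zeta_j]-\bar\psi$. Call $\|\psi^{(j)}\|^2$ the *influence* of coordinate $j$. Let $w\le1$ be the sum of the influences. Expanding $\psi$ in the eigenspaces of $C^{\otimes m}$, and using $\|\psi\|^2\le\bar\psi$, gives
$$
(\psi,C^{\otimes m}\psi)\ge\bar\psi^2-\lambda w-\lambda^3\bar\psi.\tag{15}
$$

Suppose that all influences are at most $k^{-3}$. Then $|\psi^{(j)}|^2\le k^{-2}$ pointwise. The sum $Z=\sum_j\psi^{(j)}$ has independent centered terms, so $\mathbb EZ^4\le3w^2+k^{-2}w$. Hölder's inequality gives
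$$
w=\mathbb E[\psi Z]\le\bar\psi^{3/4}\,(3w^2+k^{-2}w)^{1/4}.
$$
If $w\ge k^{-2}$, this implies $w\le2\bar\psi^{3/2}$. In either case,
$$
w\le2\bar\psi^{3/2}+k^{-2}.\tag{16}
$$

Call $u$ *special* if some coordinate $j$ has influence above $k^{-3}$ on $\psi_u$. Give such a $u$ the label $j$. By convexity, the influence of $\pi_{uv}^{-1}(j)$ on $z(v,\cdot)$ has conditional mean above $k^{-3}$. It is therefore at least $k^{-3}/2$ with conditional probability at least $k^{-3}/2$.

Each $z(v,\cdot)$ has at most $2k^3$ coordinates of influence at least $k^{-3}/2$. Label $v$ with a uniformly chosen one, if there is any. This labeling has expected value at least $\Pr(u\text{ special})\,k^{-6}/4$. Hence $\Pr(u\text{ special})\le4k^{-3}$.

Now insert (15) into (11). Use (16) for non-special $u$, and $w\le1$ for special $u$. Also use
$$
2\lambda\bar\psi^{3/2}\le\lambda^{1/2}\bar\psi^2+\lambda^{3/2}\bar\psi,\qquad \mathbb E_u\bar\psi_u=\bar z,\qquad \mathbb E_u\bar\psi_u^2\ge\bar z^2 .
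$$
This gives
$$
\frac1Nz^{\mathsf T}Wz\ge(1-k^{-1/2})\bar z^2-2k^{-3/2}\bar z-5k^{-3}.
$$
Removing the diagonal costs at most $k^{-4}\bar z$, which proves (14).

To finish, let $q'=(1-\epsilon)q\ge1/(2ek)$. Put $z_i=q'y_i/\mathbb Ey_i$ for $i\in J$, and $z_i=0$ otherwise. Then $0\le z_i\le y_i$, so $z_i^2\ln(1/y_i)\le z_i/e$. Also $\mathbb E\bar z=\alpha q'$. Take expectations in (4), and use (14), Cauchy–Schwarz and Jensen:
$$
\frac{q'^2}N\sum_{i\in J}\frac1{P_i}\le\frac{\alpha q'}e-\Lambda\Big[(1-k^{-1/2})\alpha^2q'^2-3k^{-3/2}q'-5k^{-3}\Big].
$$
Multiplying by $x/q'^2$ proves (b). ∎

### D. Proof of part (c)

Let $\tilde p_j=\min\{p_j,k\}$, $\tilde P_j=\mathbb E\tilde p_j$, $\tilde I_i=1+(G\tilde p)_i$ and $m_i=\mathbb E\tilde I_i$. Since $G_{ij}\le k^{-3}$, independence gives $\mathrm{Var}\,\tilde I_i\le k^{-2}m_i$. The identity
$$
\frac1I=\frac1m-\frac{I-m}{m^2}+\frac{(I-m)^2}{m^2I},
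$$
together with $\tilde I_i\ge1$, yields $\mathbb E[1/\tilde I_i]\le(1+k^{-2})/m_i$.

By (2), $y_i\le\mathbf 1\{p_i>k\}+\tilde p_i/(e\tilde I_i)$. Since $\tilde p_i$ and $\tilde I_i$ are independent,
$$
q\le\frac{P_i}k+\frac{(1+k^{-2})\tilde P_i}{e\,m_i}.
$$
As $P_i=O(q)$, it follows that $\tilde P_i\ge(1-O(1/k))\,x\,(1+(G\tilde P)_i)$. Apply this at a link that minimizes $\tilde P_i$. The row sums of $xG$ are at least $\rho(1-k^{-4})$, so $\min_i\tilde P_i\ge(1-O(1/k))\,x/(1-\rho)$. Since $P_i\ge\tilde P_i$, this proves (c). ∎

## References

[1] V. S. Varma, S. Lasaulce, Y. Hayel and S. E. Elayoubi, "A cross-layer approach for distributed energy-efficient power control in interference networks," arXiv:1408.5717, 2014.

[2] D. Goodman and N. Mandayam, "Power control for wireless data," *IEEE Personal Commun.*, vol. 7, 2000.

[3] C. Saraydar, N. Mandayam and D. Goodman, "Efficient power control via pricing in wireless data networks," *IEEE Trans. Commun.*, vol. 50, 2002.

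[4] M. Le Treust and S. Lasaulce, "A repeated game formulation of energy-efficient decentralized power control," arXiv:1007.5004, 2010.

[5] F. Meshkati, H. V. Poor, S. C. Schwartz and R. V. Balan, "Energy-efficient resource allocation in wireless networks with quality-of-service constraints," arXiv:0704.3880, 2007.

[6] A. Zappone, L. Sanguinetti and M. Debbah, "Energy-delay efficient power control in wireless networks," arXiv:1711.00962, 2017.

[7] M. Larrañaga, M. Assaad and K. De Turck, "Queue-aware energy efficient control for dense wireless networks," arXiv:1801.04359, 2018.

[8] C. Singh, A. Kumar and R. Sundaresan, "Combined base station association and power control in multi-channel cellular networks," arXiv:1112.1892, 2011.

[9] M. Dinitz and M. Parter, "Braess's paradox in wireless networks: The danger of improved technology," arXiv:1308.0173, 2013.

[10] A. Blum, M. Hajiaghayi, K. Ligett and A. Roth, "Regret minimization and the price of total anarchy," *Proc. STOC*, 2008.

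[11] J. Gaitonde and É. Tardos, "Stability and learning in strategic queuing systems," arXiv:2003.07009, 2020.

[12] M. J. Neely, "Energy optimal control for time-varying wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[14] O. Goussevskaia, M. M. Halldórsson and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536, 2012.

[15] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," *Proc. ACM EC*, 2021.

[16] S. Khot, "On the power of unique 2-prover 1-round games," *Proc. STOC*, 2002.

[17] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, September 2026.

[18] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, 1993.

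[19] A. J. Hoffman, "On eigenvalues and colorings of graphs," in *Graph Theory and Its Applications*, Academic Press, 1970.

[20] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, 1975.

[21] X. Zhang and M. Haenggi, "Random power control in Poisson networks," *IEEE Trans. Commun.*, vol. 60, 2012.

[22] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[23] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?," *SIAM J. Comput.*, vol. 37, 2007.

[24] V. Guruswami and A. K. Sinop, "Improved inapproximability results for maximum $k$-colorable subgraph," *Theory of Computing*, vol. 9, 2013.
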